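\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}

\title{Beyond the Spectral Gap: Sharp Thresholds for\\ Alternating Low-Rank + Diagonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating algorithm (Alt) separates a matrix $A=D^*+L^*$ into a diagonal part and a positive semidefinite part of rank $k$ by repeated spectral truncation. Yeon and Anitescu state that its diagonal error is nonincreasing whenever $\|D^*\|_2<\delta/2$, where $\delta=\lambda_k(L^*)$. We show that the exact threshold is $\min\{1/2,\,1-2\mu\}\,\delta$, where $\mu$ is the largest leverage score of $L^*$. Below it, every step contracts the error by an explicit factor that is independent of the dimension, the rank, and the condition number $\kappa$. Above it, the error can grow. We then prove linear convergence on a much larger region, in which the initial residual need not have a spectral gap, and show that this region is asymptotically optimal as $\mu\to0$. In particular, Alt started from $\diag(A)$ recovers every $D^*$ if $\kappa\mu^{3/2}\le 2-o(1)$, and the constant $2$ is sharp. Started from squared multiple correlations, it tolerates variances as large as $(2-o(1))\mu^{-3/2}\delta$. We also treat noisy input and the block-diagonal iteration.
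\end{abstract}

\section{Introduction}
In this paper, we ask how far from the solution the alternating spectral method for low-rank plus diagonal (LRPD) decomposition may be started. The model is $A=D^*+L^*$, where $L^*\succeq0$ has rank $k$ and describes common factors, while the diagonal matrix $D^*$ holds the variances of the individual variables. The method, called Alt in \cite{YA}, truncates the spectrum of $A-D$ and then refits $D$. In factor analysis it has long been used under the name of iterated principal factors \cite{Harman}. With $P$ the orthogonal projector onto the range of $L^*$, our answers involve only
\[
\delta=\lambda_k(L^*),\qquad \mu=\max_iP_{ii},\qquad \kappa=\lambda_1(L^*)/\delta .
\]

Several lines of work bear on this question. The decomposition problem is NP-hard in general \cite{TVX}, but Saunderson et al.~\cite{SCPW} showed that a semidefinite program solves it when $\mu<1/2$. Local results for alternating schemes appear in \cite{CFZ,LM}. Yeon and Anitescu \cite[Theorems 2.2 and 2.4]{YA} state that the diagonal error of Alt is nonincreasing when $\|D^*\|_2<\delta/2$, and that the linearized iteration is nonexpansive in the maximum norm. As we explain in Section~2, both statements need a hypothesis on $\mu$. The idea of obtaining contraction from small leverage scores is due to Zhang, Cai, and Wu \cite[Theorem 3]{ZCW}. Their HeteroPCA is the same iteration with singular value truncation and the start $\diag(A)$, and their guarantee requires $\kappa\mu$ to be below a small constant. The dependence on $\kappa$ can be removed by changing the method: Zhou and Chen \cite{ZC} raise the rank in stages, under a leverage bound that shrinks with $k$, and Li and Shkolnik \cite{LS} use a convex relaxation, under $\mu<1/9$.

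We keep the steps of Alt unchanged and find their limits. Our first result replaces the condition of \cite{YA} by the exact one,
\[
\|D^*\|_2<\min\{\tfrac12,\,1-2\mu\}\,\delta,
\]
and strengthens the conclusion from monotonicity to linear convergence with an explicit factor at each step. Thus the radius $\delta/2$ is valid precisely when $\mu\le1/4$, and a positive radius persists up to the value $1/2$ that appears in \cite{SCPW}. The proof combines an exact formula for one step with an operator lower bound for the compression of $L^*$ to the computed eigenspace.

Our second result leaves the perturbative regime. Alt turns out to be far more tolerant of overestimated variances than of underestimated ones. If the entries of $D^*-D_0$ lie in $[-b,a]$, the threshold for convergence as $\mu\to0$ is
\[
a+\sqrt{a^2+\mu b^2}=2\delta ,
\]
so $b$ may be much larger than $\delta$. For the start $\diag(A)$ this gives the sharp threshold $\kappa\mu^{3/2}=2$, in place of a condition on $\kappa\mu$. For $D^*\succeq0$, $D_0=0$, and any fixed $\mu\le1/9$, the exact radius of convergence is $\delta$. For $1/9<\mu<1/2$ we determine the threshold for monotone decrease, but only bound the radius of convergence.

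Section~2 proves the sharp contraction theorem, and Section~3 proves convergence without a spectral gap. Section~4 applies these results to standard starting points, to noisy matrices, and to the block-diagonal iteration, whose analysis was left open in \cite{YA}. Section~5 constructs the examples that establish sharpness.

\section{LRPD decomposition under a spectral gap}

We begin with the error recursion of Alt and an example in which the error grows. We then derive an exact description of one step, from which the sharp condition follows.

Throughout, $1\le k<n$ and $Q=I-P$, and $\mu$ may be replaced by any upper bound on the $P_{ii}$. For symmetric $B$, we write $\diag(B)$ for its diagonal part and $B=B_+-B_-$ for its splitting into positive and negative parts. The matrix $T_k(B)$ retains the positive eigenvalues among the $k$ largest, with ties broken arbitrarily. A scalar in a matrix expression denotes that multiple of $I$.

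\begin{algorithm}[h]
\caption{Alt \cite{YA}, with an arbitrary start}
\begin{algorithmic}[1]
\REQUIRE Symmetric $A$, rank $k$, diagonal $D_0$ (in \cite{YA}, $D_0=0$)
\FOR{$t=1,2,\dots$}
\STATE $L_t\gets T_k(A-D_{t-1})$
\STATE $D_t\gets\diag(A-L_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The errors $\Delta_t=D^*-D_t$ are the iterates of the map
\begin{equation}\label{eq:map}
\Delta\ \mapsto\ \Delta^+=\diag\bigl(T_k(B)-L^*\bigr)=\Delta-\diag\bigl(B-T_k(B)\bigr),\qquad B=L^*+\Delta .
\end{equation}
By Weyl's inequalities, $\|B-T_k(B)\|_2\le\|\Delta\|_2$, and so $\|L_{t+1}-L^*\|_2\le2\|\Delta_t\|_2$. Each half step is an exact minimization of $\|A-D-L\|_F$, which therefore never increases. It remains to study $\Delta_t$. We say that Alt \emph{converges linearly} if $\|\Delta_t\|_2=O(\theta^t)$ for some $\theta<1$. All our statements are homogeneous, so in the proofs we take $\delta=1$.

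\begin{rmk}\label{rmk:example}
Let $L^*$ be the $3\times3$ matrix of ones, so that $\delta=3$ and $\mu=1/3$. Let $D^*=\diag(h,-h,-h)$ with $1<h<3/2$, and let $D_0=0$. The vector $(0,1,-1)$ has eigenvalue $-h$. On its orthogonal complement, $A$ acts as
\[
\begin{pmatrix}1+h&\sqrt2\\ \sqrt2&2-h\end{pmatrix},
\]
which has determinant $h(1-h)<0$. Alt thus discards a negative eigenvalue whose eigenvector has a nonzero first entry, and \eqref{eq:map} gives $(\Delta_1)_{11}>h$. The error grows although $\|D^*\|_2<\delta/2$. The step that fails in the proof of \cite[Theorem 2.2]{YA} is the use of a Davis--Kahan bound for projectors as a bound for $L_t-L^*$.
\end{rmk}

The following proposition describes one truncation. Its first part is a matrix-valued relative of the $\sin2\Theta$ theorem \cite{DK}. Retaining the matrix $H$ in that bound is what leads to exact constants.

\begin{proposition}[Compression to the computed eigenspace]\label{prop:comp}
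Let $\delta=1$, and let $\Delta$ be any symmetric matrix with $\|\Delta\|_2\le r<1/2$. Let $V\in\R^{n\times k}$ contain orthonormal top eigenvectors of $B=L^*+\Delta$, and set
\[
\hP=VV^\top,\quad \hQ=I-\hP,\quad K=V^\top L^*V,\quad H=V^\top\Delta V,\quad F=\hQ\Delta V .
\]
Then:
\begin{enumerate}
\item $F^\top F\preceq r^2-H^2$ and $K\succeq K_0:=\frac12+\bigl(\frac14-r^2+H^2\bigr)^{1/2}$.
\item $T_k(B)-L^*=\Delta-\hQ\Delta\hQ-FK^{-1}F^\top$.
\item $\|FK^{-1}F^\top\|_2\le2r^2$ and $\|\hP-P\|_2\le2r$.
\item For every $e\in\R^n$ and $z\in\R^k$, with $\omega=V^\top e$ and $\eta=F^\top e$,
\begin{equation}\label{eq:lev}
e^\top Pe\ \ge\ \|\omega\|^2-\|\omega-Kz\|^2-2\eta^\top z-\|Fz\|^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Weyl's inequalities give $\lambda_k(B)\ge1-r>r\ge\lambda_{k+1}(B)$. Hence $\hP$ is well defined and $T_k(B)=B-\hQ B\hQ$. Since $\hQ BV=0$,
\begin{equation}\label{eq:LV}
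L^*V=VK-F .
\end{equation}
Also $F^\top F=V^\top\Delta^2V-H^2\preceq r^2-H^2$. From $(L^*)^2\succeq L^*$ and \eqref{eq:LV} we get $K^2+F^\top F\succeq K$, so
\[
(K-\tfrac12)^2\succeq\tfrac14-r^2+H^2\succ0 .
\]
Thus $1/2$ is not an eigenvalue of $K$, and the same holds with $\Delta$ replaced by $s\Delta$ for $0\le s\le1$. The eigenvalues of $K$ are continuous in $s$ and are at least $1$ at $s=0$. Therefore $K\succ1/2$, and operator monotonicity of the square root \cite[Chapter V]{Bhatia} gives part 1.

Write $L^*=UU^\top$ with $U\in\R^{n\times k}$. Since $K$ is invertible, so is $U^\top V$, and hence $L^*=L^*VK^{-1}V^\top L^*$. By \eqref{eq:LV}, $\hQ L^*\hQ=FK^{-1}F^\top$, which gives part 2.

For part 3, we have $\|F\|_2\le r$ and $\|K^{-1}\|_2\le2$. Moreover $QV(V^\top BV)=Q\Delta V$, so $\|\hP-P\|_2=\|QV\|_2\le r/(1-r)\le2r$.

Finally, $x=VKz-Fz$ lies in the range of $L^*$, so $e^\top Pe\ge2e^\top x-\|x\|^2$. Expanding the right side gives \eqref{eq:lev}.
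\end{proof}

We can now state the main result. Define
\[
r_*=\min\{\tfrac12,\,1-2\mu\},\qquad \rho(p,r)=1-\tfrac12(1-r)(1-2p-r).
\]
For $p\le\mu$ and $0\le r\le r_*$, the function $\rho$ is increasing in both arguments, and $\rho(\mu,r)<1$ when $r<r_*$.

\begin{theorem}[Sharp condition for monotone decrease of Alt]\label{thm:main}
Let $A=D^*+L^*$ with $D^*$ diagonal, $L^*\succeq0$ of rank $k$, and $\mu<1/2$. Put $r_t=\|\Delta_t\|_2/\delta$ and assume
\begin{equation}\label{eq:cond}
\|D^*-D_0\|_2<\min\{\tfrac12,\,1-2\mu\}\,\delta .
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{eq:rate}
\|\Delta_{t+1}\|_2\le\min\bigl\{\rho(\mu,r_t),\ \mu(3-2\mu)+8r_t\bigr\}\,\|\Delta_t\|_2 .
\end{equation}
In particular, $\|\Delta_t\|_2\le\rho(\mu,r_0)^t\|\Delta_0\|_2$ with $\rho(\mu,r_0)<1$.
\end{theorem}

Theorem~\ref{thm:sharp}(a) shows that monotonicity fails at every larger radius. The proof of Theorem~\ref{thm:main} uses two auxiliary results. The first allows us to move one entry of $\Delta$ to an endpoint of its range.

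\begin{lemma}\label{lem:mono}
If $f$ is continuous and nondecreasing, $B$ is symmetric, and $e$ is a unit vector, then $s\mapsto e^\top f(B+see^\top)e$ is nondecreasing.
\end{lemma}

\begin{proof}
By mollification we may assume that $f$ is smooth. Let $(\theta_j,v_j)$ be orthonormal eigenpairs of $B+see^\top$. By the Daleckii--Kre\u{\i}n formula \cite[Chapter V]{Bhatia}, the derivative is $\sum_{j,l}f^{[1]}(\theta_j,\theta_l)(e^\top v_j)^2(e^\top v_l)^2$, and every divided difference $f^{[1]}$ is nonnegative.
\end{proof}

\begin{proposition}[Entrywise bounds for one step]\label{prop:step}
Let $\delta=1$, and let $\Delta$ be diagonal with $-b\preceq\Delta\preceq a$, where $0\le b\le a$ and $0<a+b<1$. Put $r=(a+b)/2$ and $c=(a-b)/2$, and let $\hP$ project onto the top $k$ eigenvectors of $L^*+\Delta$. Then, for every $i$,
\begin{equation}\label{eq:step}
-aP_{ii}-\frac{b^2}{a+b}\ \le\ \Delta^+_{ii}\ \le\ r\rho(P_{ii},r)+c\,\hP_{ii}.
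\end{equation}
\end{proposition}

\begin{proof}
\emph{Setup.} Write $e=e_i$ and $p=P_{ii}$. We apply Proposition~\ref{prop:comp} to the centered matrix $\Delta-c$, and $V,K,H,F,\omega,\eta$ refer to that matrix. Centering does not change $\hP$, and
\begin{equation}\label{eq:shift}
T_k(L^*+\Delta)=T_k(L^*+\Delta-c)+c\hP .
\end{equation}
Let $d=\Delta_{ii}-c\in[-r,r]$. Since $(\Delta-c)e=de$ and $\hQ e=e-V\omega$, part 2 of that proposition gives
\begin{equation}\label{eq:exact}
\Delta^+_{ii}=\omega^\top(2d+c-H)\omega-\eta^\top K^{-1}\eta,\qquad \eta=(d-H)\omega .
\end{equation}
For all admissible $\Delta$ we have $T_k(L^*+\Delta)=f(L^*+\Delta)$, where $f$ is a fixed continuous nondecreasing function that vanishes on $(-\infty,a]$ and is the identity on $[1-b,\infty)$. By Lemma~\ref{lem:mono}, $\Delta_{ii}^+$ is nondecreasing in $d$.

Let $h_j\in[-r,r]$ be the eigenvalues of $H$, and let $\omega_j$ be the coordinates of $\omega$ in an orthonormal eigenbasis. Sums below run over those $j$ with $\omega_j\ne0$. If $d=\pm r$, then $r\pm(\Delta-c)\succeq2r\,ee^\top$, and so $r\pm H\succeq2r\,\omega\omega^\top$. This forces $r\pm h_j>0$ whenever $\omega_j\ne0$. Testing on the vector with coordinates $\omega_j/(r\pm h_j)$ gives
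\begin{equation}\label{eq:budget}
\sum_j\frac{\omega_j^2}{r\pm h_j}\le\frac1{2r}\qquad\text{if }d=\pm r .
\end{equation}

\emph{Upper bound.} By \eqref{eq:shift} we may assume $c=0$, and by monotonicity we may then assume $d=r$. Set
\[
\ell=r(1-r),\qquad \tau=r(1+r),\qquad z=(K+\tau)^{-1}\omega,\qquad X=H-r^2 .
\]
Then $\omega-Kz=\tau z$. We add $\ell$ times \eqref{eq:lev}, the inequality $\eta^\top K^{-1}\eta\ge2r\eta^\top z-r^2z^\top Kz$, and the identity $0=2\ell\tau(z^\top Kz+\tau\|z\|^2-\omega^\top z)$. Since $r-\ell=r^2$ and $\ell\tau=r^2(1-r^2)$, the result is
\begin{equation}\label{eq:sum}
\ell p+\eta^\top K^{-1}\eta\ \ge\ \ell\|\omega\|^2-2r^2z^\top(1-r+X)\omega+z^\top Zz,
\end{equation}
where $Z=\ell\tau^2+r^2(1-2r^2)K-\ell F^\top F$.

Because $\frac14-r^2+r^4=(\frac12-r^2)^2$, the Cauchy--Schwarz inequality gives
\[
(\tfrac12-r^2)\sqrt{\tfrac14-r^2+h^2}\ \ge\ \tfrac14-r^2+r^2h\qquad(h\in\R).
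\]
Thus $K\succeq K_0$ implies $(1-2r^2)K\succeq1-3r^2+2r^2H$. Together with $F^\top F\preceq r^2-H^2$, this yields
\[
Z\succeq\ell\tau^2+r^2(1-3r^2)+2r^4H-\ell(r^2-H^2)=r\,C(X),
\]
where
\[
C(x)=(1-r)x^2+2r^2x+r(1-r^2).
\]
The quadratic $C$ is positive on $\R$, since $r^3<(1-r)(1-r^2)$. We replace $Z$ by $rC(X)$ in \eqref{eq:sum}, minimize the right side over all $z$, and substitute in \eqref{eq:exact}. This gives
\[
\Delta^+_{ii}-\ell p\le\sum_j\omega_j^2\,\phi(h_j-r^2),\qquad
\phi(x)=r-x+\frac{r^3(1-r+x)^2}{C(x)} .
\]
Appendix~\ref{app} verifies the scalar inequality
\begin{equation}\label{eq:scalar}
(r+r^2+x)\,\phi(x)\le r^2(1+2r-r^2)\qquad(x\in\R).
\end{equation}
Combining it with \eqref{eq:budget}, we obtain
\[
\Delta^+_{ii}\le r(1-r)p+\tfrac r2(1+2r-r^2)=r\rho(p,r).
\]

\emph{Lower bound.} Now $c$ is arbitrary, and by monotonicity we may assume $d=-r$. Note that $F^\top F\preceq2r^2K\preceq aK$. Taking $z=K^{-1}\omega$ in \eqref{eq:lev} therefore gives
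\[
ap\ge a\|\omega\|^2-2a\,\eta^\top K^{-1}\omega-a^2\omega^\top K^{-1}\omega .
\]
Put $Y=r-H$, with eigenvalues $y_j=r-h_j$. Since $a=r+c$ and $b=r-c$, we have $\eta+a\omega=(Y-b)\omega$. By \eqref{eq:exact},
\[
-\Delta_{ii}^+-ap\le\omega^\top(2b-Y)\omega+\omega^\top(Y-b)K^{-1}(Y-b)\omega .
\]
Here $K^{-1}\preceq K_0^{-1}$, and $K_0$ is a function of $H$ whose $j$th eigenvalue is at least $\frac12+|h_j|\ge y_j$. Hence, by \eqref{eq:budget},
\[
-\Delta_{ii}^+-ap\le\sum_j\omega_j^2\Bigl(2b-y_j+\frac{(y_j-b)^2}{y_j}\Bigr)=b^2\sum_j\frac{\omega_j^2}{y_j}\le\frac{b^2}{a+b}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The zero error is a fixed point, so suppose $0<r=r_t<r_*$. Proposition~\ref{prop:step} with $a=b=r$ gives
\[
-r(\mu+\tfrac12)\preceq\Delta_{t+1}\preceq r\rho(\mu,r).
\]
Since $\rho(\mu,r)-\mu-\frac12=\frac r2(2-2\mu-r)\ge0$, we get $r_{t+1}\le\rho(\mu,r_t)r_t<r_t$. By induction, the first bound in \eqref{eq:rate} holds for all $t$, with $\rho(\mu,r_t)\le\rho(\mu,r_0)$.

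For the second bound, put $\hat p=\hP_{ii}$. Since $\sum_{j\ne i}\hQ_{ij}^2=\hat p(1-\hat p)$,
\[
|(\Delta_t-\hQ\Delta_t\hQ)_{ii}|\le r\bigl(1-(1-\hat p)^2+\hat p(1-\hat p)\bigr)=r\hat p(3-2\hat p).
\]
The function $x(3-2x)$ is $3$-Lipschitz on $[0,1]$ and increasing on $[0,\frac12]$. Parts 2 and 3 of Proposition~\ref{prop:comp} now give $r_{t+1}\le r\bigl(\mu(3-2\mu)+6r\bigr)+2r^2$.
\end{proof}

\begin{rmk}
The Jacobian of \eqref{eq:map} at zero, computed in \cite{YA}, is $I-Q\circ Q$, where $\circ$ is the entrywise product. Its $i$th absolute row sum is $P_{ii}(3-2P_{ii})$. The limiting factor $\mu(3-2\mu)$ in \eqref{eq:rate} is therefore the best possible one-step factor. The row sum exceeds one when $1/2<P_{ii}<1$, so the nonexpansiveness in \cite[Theorem 2.4]{YA} also requires a leverage bound.
\end{rmk}

Proposition~\ref{prop:step} gives more room when the initial error is mostly positive.

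\begin{corollary}[Asymmetric errors]\label{cor:box}
Let $\mu<1/2$ and $-b\preceq\Delta_0\preceq a$ with $0\le b\le a$. If $\max\{a+b,\ a/(1-\mu)\}<2r_*\delta$, then Alt converges linearly.
\end{corollary}

\begin{proof}
We may assume $a>0$. The hypotheses allow us to increase $b$ so that $\mu a/(1-\mu)<b\le a$, while keeping $a+b<2r_*$. Then $\mu<b/(a+b)$. With $r$ and $c$ as in Proposition~\ref{prop:step}, it follows that
\[
\theta=\max\Bigl\{\frac{r\rho(\mu,r)+c}{a},\ \frac{a\mu}{b}+\frac{b}{a+b}\Bigr\}<1 .
\]
If $-sb\preceq\Delta\preceq sa$ with $0<s\le1$, then \eqref{eq:step} and $\rho(\mu,sr)\le\rho(\mu,r)$ give $-\theta sb\preceq\Delta^+\preceq\theta sa$. Hence $\|\Delta_t\|_2\le\theta^ta$.
\end{proof}

\section{LRPD decomposition without a spectral gap}

So far the entries of $\Delta_0$ have been confined to an interval shorter than $\delta$, which separates the top $k$ eigenvalues of $A-D_0$ from the others. In this section the interval may be much longer. The $k$th eigenvalue of $A-D_0$ may then be repeated or negative, and the first truncation may miss some factors entirely. We show that a single step nevertheless brings Alt within reach of Corollary~\ref{cor:box}.

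\begin{theorem}[Convergence beyond the gap]\label{thm:basin}
Let $\mu\le1/9$ and $-b\preceq D^*-D_0\preceq a$ with $a,b\ge0$, and put $\sigma=\sqrt{a^2+\mu b^2}$. Alt converges linearly to $(D^*,L^*)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $b=0$ and $a<\delta$;
\item[(ii)] $a+(1+16\sqrt\mu\,)\,\sigma\le2\delta$.
\end{enumerate}
In both cases \eqref{eq:rate} holds for all sufficiently large $t$.
\end{theorem}

With $D_0=0$, case (i) covers every covariance model with $0\preceq D^*\prec\delta$, which is twice the range considered in \cite{YA}. Case (ii) rests on the next estimate, in which the eigenvalues of $L^*$ do not appear.

\begin{lemma}\label{lem:free}
If $\Delta$ is diagonal and $-b\preceq\Delta\preceq a$ with $a,b\ge0$, then
\[
-4\mu(a+b)\ \preceq\ \Delta^+\ \preceq\ \tfrac12(a+\sigma)+2\sqrt\mu\,\sigma+\mu(a+b).
\]
\end{lemma}

\begin{proof}
We may assume $s:=a+b>0$. Since $\lambda_{k+1}(B)\le a$ for $B=L^*+\Delta$,
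\[
(B-a)_+\preceq T_k(B)\preceq B_+ .
\]
Fix $i$, and put $e=e_i$, $p=P_{ii}$, $x=Pe$, and $y=Qe$. Then $L^*y=0$, $\|x\|^2=p$, $y_i=1-p$, and $\sum_{j\ne i}y_j^2=p(1-p)$.

\emph{Upper bound.} It suffices to bound $e^\top(B_+-L^*)e$, and by Lemma~\ref{lem:mono} we may take $\Delta_{ii}=a$. Then
\[
\|By\|^2=\|\Delta y\|^2\le a^2(1-p)^2+(a^2+b^2)p(1-p)\le\sigma^2 .
\]
Consequently $y^\top B_+y=\frac12(y^\top By+y^\top|B|y)\le\frac12(a+\sigma)$ and $x^\top B_+y\le\sqrt\mu\,\sigma$. Also $B_+-L^*=\Delta+B_-\preceq s$. The bound follows from
\[
e^\top(B_+-L^*)e=y^\top B_+y+2x^\top B_+y+x^\top(B_+-L^*)x .
\]

\emph{Lower bound.} It suffices to bound $e^\top(L^*-(B-a)_+)e$ from above, and by Lemma~\ref{lem:mono} we may take $\Delta_{ii}=-b$. Let $W=B+b\succeq0$. Since $W_{ii}=L^*_{ii}$, the quantity to be bounded is $e^\top(W-(W-s)_+)e$. For $w\ge0$ we have $w-(w-s)_+=\min\{w,s\}\le2sw/(w+s)$. Completing the square gives the variational formula for a parallel sum \cite{AT},
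\[
e^\top sW(W+s)^{-1}e=\min_v\bigl\{v^\top Wv+s\|e-v\|^2\bigr\}.
\]
The choice $v=y$ bounds this minimum by $y^\top(\Delta+b)y+sp\le sp(1-p)+sp\le2sp$. Hence $-\Delta_{ii}^+\le4sp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
We may assume $\sigma>0$. Here $2r_*=1$, and in both cases we check that $\Delta_1$ satisfies the hypotheses of Corollary~\ref{cor:box}. The last assertion then follows from Theorem~\ref{thm:main}.

\emph{Case (i).} We use Proposition~\ref{prop:step} with $r=c=a/2<1/2$, and first bound $\hat p=\hP_{ii}=\|\omega\|^2$. Apply \eqref{eq:lev} to $\Delta_0-c$ with $e=e_i$ and $z=\frac14K^{-1}\omega$. Then $\|Fz\|\le\frac14\sqrt{\hat p}$ and $\eta^\top z=(\hQ e)^\top Fz\le\frac14\sqrt{\hat p(1-\hat p)}$, so
\[
\tfrac19\ge P_{ii}\ge\tfrac38\hat p-\tfrac12\sqrt{\hat p(1-\hat p)} .
\]
The right side is increasing for $\hat p\ge1/2$ and exceeds $1/8$ at $\hat p=5/6$. Thus $\hat p\le5/6$, and \eqref{eq:step} gives
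\[
-\tfrac{16}{144}\preceq\Delta_1\preceq\tfrac12\rho(\tfrac19,\tfrac12)+\tfrac5{12}=\tfrac{127}{144}.
\]
The corollary applies because $127+16<144$ and $127/144<8/9\le1-\mu$.

\emph{Case (ii).} By Cauchy--Schwarz, $\mu(a+b)\le\sqrt{\mu(1+\mu)}\,\sigma\le1.1\sqrt\mu\,\sigma$. Lemma~\ref{lem:free} gives $-b_1\preceq\Delta_1\preceq a_1$, where
\[
a_1=\tfrac12(a+\sigma)+3.1\sqrt\mu\,\sigma,\qquad b_1=4.4\sqrt\mu\,\sigma .
\]
Since $\sqrt\mu\le1/3$, we have $b_1\le a_1\le3\sigma$ and $\mu a_1/(1-\mu)\le\frac38\sqrt\mu\,a_1\le b_1$. Therefore
\[
\frac{a_1}{1-\mu}\le a_1+b_1<\tfrac12(a+\sigma)+8\sqrt\mu\,\sigma\le1 . \qedhere
\]
\end{proof}

\section{Applications}

Two starting points are common in practice: the diagonal of $A$, as in \cite{ZCW}, and the residual variances from regressing each variable on the others, known as the squared multiple correlation start \cite{Guttman}. Both overestimate $D^*$, which is the direction in which Theorem~\ref{thm:basin} is most permissive.

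\begin{corollary}[Standard starting points]\label{cor:start}
Let $\mu\le1/9$. Alt converges linearly in each of the following cases:
\begin{enumerate}
\item[(i)] $D_0=\diag(A)$, the diagonal $D^*$ is arbitrary, and $\kappa\mu^{3/2}\le2/(1+16\sqrt\mu)$;
\item[(ii)] $A\succ0$, $D^*\succeq0$, $D_0=\diag(A^{-1})^{-1}$, and
\[
\|D^*\|_2\le\frac{2(1-\mu)}{1+16\sqrt\mu}\;\mu^{-3/2}\,\delta .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:basin}(ii) with $a=0$. In (i), $\Delta_0=-\diag(L^*)$, so we may take $b=\mu\kappa\delta$. In (ii), $(D_0)_{ii}=\min\{x^\top Ax:x_i=1\}\ge D^*_{ii}$. The choice $x=Qe_i/Q_{ii}$ gives $(D_0)_{ii}\le D_{ii}^*+b$ with $b=\mu\|D^*\|_2/(1-\mu)$.
\end{proof}

For evenly spread loadings, $\mu$ is of order $k/n$. Part (ii) then enlarges the range $\|D^*\|_2<\delta/2$ by a factor of order $(n/k)^{3/2}$, with no restriction on $\kappa$.

Sample covariance matrices fit the model only approximately. The contraction is stable throughout the region \eqref{eq:cond}.

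\begin{theorem}[Noisy input]\label{thm:noise}
Let $A=D^*+L^*+N$ with $N$ symmetric. Fix $0<r<r_*$ and put $\gamma=1-\rho(\mu,r)$. If $\|\Delta_0\|_2\le r\delta$ and $\|N\|_2\le\frac12\gamma r(1-2r)\delta$, then
\[
\|\Delta_t\|_2\le(1-\gamma)^t\|\Delta_0\|_2+\frac{2\|N\|_2}{\gamma(1-2r)} .
\]
\end{theorem}

\begin{proof}
Suppose $\|\Delta_t\|_2\le r$. For $0\le s\le1$, let $B_s=L^*+\Delta_t+sN$ and $R_s=B_s-T_k(B_s)=\hQ_sB_s\hQ_s$. With $\bar r=r+\|N\|_2$, we have $\|R_s\|_2\le\bar r$, and the spectral gap of $B_s$ is at least $1-2\bar r\ge\frac12(1-2r)$. The $\sin\Theta$ theorem \cite{DK} bounds the derivative of the projector by $\|\hQ_s'\|_2\le\|N\|_2/(1-2\bar r)$. Hence
\[
\|R_s'\|_2=\|\hQ_sN\hQ_s+\hQ_s'R_s+R_s\hQ_s'\|_2\le\frac{\|N\|_2}{1-2\bar r}.
\]
Now $\Delta_{t+1}=\Delta_t-\diag(R_1)$, while $\Delta_t-\diag(R_0)$ is the noiseless update. Theorem~\ref{thm:main} gives
\[
\|\Delta_{t+1}\|_2\le(1-\gamma)\|\Delta_t\|_2+\frac{2\|N\|_2}{1-2r}\le r,
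\]
and the claim follows by induction.
\end{proof}

For clustered data, \cite[Section 4]{YA} lets $D$ be block diagonal with respect to a partition $J_1,\dots,J_m$ of the indices. Each block is updated to $((A-L_t)_{J_lJ_l})_+$. We call this the \emph{projected} update, and we call the update without the positive part \emph{plain}.

\begin{theorem}[Block-diagonal Alt]\label{thm:block}
Let $A=D^*+L^*$, with $D^*$ and $D_0$ symmetric and block diagonal. Put $\bar\mu=\max_l\|P_{J_lJ_l}\|_2$ and $r_t=\|\Delta_t\|_2/\delta$.
\begin{enumerate}
\item[(i)] If $10r_0<1-2\bar\mu$, the plain update satisfies $r_{t+1}\le\frac13(2+2\bar\mu+10r_t)\,r_t$.
\item[(ii)] If $D^*\succeq0$ and $16r_0<1-6\bar\mu$, the projected update satisfies $r_{t+1}\le(6\bar\mu+16r_t)\,r_t$.
\end{enumerate}
In both cases the error decreases monotonically and linearly to zero, for any block sizes.
\end{theorem}

\begin{proof}
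Assume inductively that $r=r_t\le r_0$, and apply Proposition~\ref{prop:comp} to $\Delta=\Delta_t$. Fix a block $J$ and a unit vector $e$ supported on it. Put $G=\hP_{JJ}$, $x=e^\top Ge$, and $\xi=\|Ge\|^2$. In both cases $\|G\|_2\le\bar\mu+2r\le1/2$.

The vector $\hQ e$ equals $e-Ge$ on $J$, and its remaining part has squared norm $x-\xi$. Also
\[
e^\top\Delta e-(e-Ge)^\top\Delta(e-Ge)=(Ge)^\top\Delta(2e-Ge).
\]
Since $\Delta$ is block diagonal, it follows that
\[
|e^\top(\Delta-\hQ\Delta\hQ)e|\le r\psi,\qquad \psi=\sqrt{\xi(4-4x+\xi)}+x-\xi .
\]
We have $\xi\le x/2$, so $\psi\le2\sqrt\xi+x\le3\|G\|_2$. The arithmetic--geometric mean inequality also gives
\[
\psi\le\tfrac32\xi+\tfrac16(4-4x+\xi)+x-\xi\le\tfrac23(1+\|G\|_2).
\]
The error $\widetilde\Delta$ after a plain update is the block-diagonal part of $T_k(B)-L^*$. By parts 2 and 3 of Proposition~\ref{prop:comp},
\[
\|\widetilde\Delta\|_2\le r\min\bigl\{\tfrac13(2+2\bar\mu+10r),\ 3\bar\mu+8r\bigr\}.
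\]
This proves (i). The projection changes the update by $(D^*-\widetilde\Delta)_-$, whose norm is at most $\|\widetilde\Delta\|_2$ when $D^*\succeq0$. This proves (ii).
\end{proof}

By Theorem~\ref{thm:sharp}(a) with blocks of size one, the radius of monotone decrease in (i) is optimal up to a constant factor.

\section{Failure of the iterations beyond the thresholds}

We finish with examples showing that the limits found above belong to the algorithm itself.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following situations there is an instance with $\delta=1$ and all leverage scores at most $\mu$ that behaves as described.
\begin{enumerate}
\item[(a)] For $0<\mu<1$ and any positive $r>\min\{\frac12,1-2\mu\}$: $D_0=0$, $\|D^*\|_2=r$, and $\|\Delta_1\|_2>\|\Delta_0\|_2$.
\item[(b)] For $0<\mu<1$ and $a>1$: $D_0=0$, $0\preceq D^*\preceq a$, and $D_t\not\to D^*$.
\item[(c)] For fixed $a\ge0$ and $\beta>0$ with $a+\sqrt{a^2+\beta^2}>2$, and all sufficiently small $\mu$: $D_0=0$, $-\beta\mu^{-1/2}\preceq D^*\preceq a$, and $D_t\not\to D^*$.
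\item[(d)] For fixed $\beta>2$ and all sufficiently small $\mu$: $D_0=\diag(A)$, $\kappa\mu^{3/2}=\beta$, and $D_t\not\to D^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m\ge2\mu^{-2}$ and $w=m^{-1/2}(1,\dots,1)^\top\in\R^m$. In $\R^{m+1}$, let $e=e_1$, $f=(0,w)$, $u=\sqrt p\,e+\sqrt{1-p}\,f$, and $E(a,b)=\diag(a,-b,\dots,-b)$. On the span of $e$ and $f$, the matrix $\lambda uu^\top+E(a,b)$ acts as
\[
M(a,b)=\begin{pmatrix}\lambda p+a&\lambda\sqrt{p(1-p)}\\ \lambda\sqrt{p(1-p)}&\lambda(1-p)-b\end{pmatrix},
\qquad \det M=\lambda\bigl(a(1-p)-bp\bigr)-ab .
\]
On the orthogonal complement it acts as $-b$.

\emph{Part (a).} If $r>1-2\mu$, take $p=\mu$, $\lambda=1$, $L^*=uu^\top$, and $D^*=E(r,r)$. Then $\det M=r(1-2\mu-r)<0$. As in Remark~\ref{rmk:example}, $(\Delta_1)_{11}>r$.

Otherwise $1/2<r<1$, and we take
\[
L^*=3ww^\top\oplus ww^\top,\qquad D^*=D'\oplus(-rI),\qquad D'=\diag(r,0,-r,\dots,-r).
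\]
Apart from $-r$, the matrix $3ww^\top+D'$ has one eigenvalue $\theta$ in each of $(-r,0)$, $(0,r)$, and $(r,\infty)$. The corresponding eigenvectors $(\theta-D')^{-1}w$ have nonzero first entries. As $m\to\infty$, these three eigenvalues tend to $0$, $r$, and $3-r$. The top eigenvalue of the second block is $1-r<r$. So for large $m$, Alt retains both positive eigenvalues of the first block and discards its negative ones. By \eqref{eq:map}, $(\Delta_1)_{11}>r$.

\emph{A trap.} For the other parts we use
\[
L^*=(\lambda uu^\top+\Lambda\Pi)\oplus ww^\top,\qquad k=2+\rank\Pi,\qquad \lambda,\Lambda>1 .
\]
Here $\Pi$ is an orthogonal projector, possibly zero, with $\Pi e=\Pi f=0$ and diagonal $(0,\pi,\dots,\pi)$. Suppose that at some step
\begin{equation}\label{eq:trap}
\Delta_t=E(a',b')\oplus(-\varepsilon I),\qquad a'>0,\quad b',\varepsilon\ge0,\qquad
\frac{\lambda a'(1-p)}{\lambda+a'}-b'>1,
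\end{equation}
and that $\Lambda-b'>1$ if $\Pi\ne0$. The fraction is the determinant of $M(a',0)$ divided by its trace, so $M(a',b')\succ I$. The first block of $L^*+\Delta_t$ therefore has exactly $k$ eigenvalues greater than one, and the second block has none. Consequently
\[
\Delta_{t+1}=E\bigl(a',(\pi+m^{-1})b'\bigr)\oplus(-m^{-1}I).
\]
Since $\Pi+ff^\top$ is a projector, $\pi+m^{-1}\le1$. The same conditions thus hold at step $t+1$, and the first entry of the error equals $a'$ forever.

\emph{Part (b).} Take $\Pi=0$ and $D^*=E(a,0)\oplus0$. For small $p\in(0,\mu]$ and large $\lambda$, \eqref{eq:trap} holds at $t=0$.

\emph{Part (c).} Take $\Pi=0$, $p=\mu$, $b=\beta\mu^{-1/2}$, $\lambda=b-a$, and $D^*=E(a,b)\oplus0$. Then $M(a,b)$ has eigenvalues $\pm\theta$, where $\theta^2=(1-\mu)a^2+\beta^2$, and its positive part is $\frac12(M+\theta)$. The matrix $A$ has exactly two positive eigenvalues. Hence $\Delta_1=E(a',b')\oplus0$, with
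\[
a'=\tfrac12(a+\theta-\lambda\mu),\qquad b'=\frac{\lambda(1-\mu)+b-\theta}{2m}.
\]
As $\mu\to0$, we have $\lambda\to\infty$, $0\le b'\to0$, and $a'\to\frac12(a+\sqrt{a^2+\beta^2})>1$. So \eqref{eq:trap} holds at $t=1$.

\emph{Part (d).} Choose an even integer $g\in[\mu^{-1}+1,\mu^{-1}+3]$, and let $m$ be a multiple of $g$. Split the last $m$ coordinates of $\R^{m+1}$ into groups of size $g$. Let $\Pi$ project onto the span of the alternating sign vectors of these groups. Then $\pi=1/g$ and $\pi+m^{-1}\le\mu$, so the leverage bound holds with $p=\mu$. Set $\Lambda=\beta\mu^{-3/2}$, and define $\lambda$ by
\[
\lambda(1-\mu)(1-m^{-1})=\Lambda\pi .
\]
As $\mu\to0$ we have $\lambda\sqrt\mu\to\beta$, so $\kappa=\Lambda$ for small $\mu$.

For any $D^*$, the initial error is $\Delta_0=E(-\lambda\mu,b)\oplus(-m^{-1}I)$ with $b=\lambda(1-\mu)$. The matrix $M(-\lambda\mu,b)$ has zero diagonal and eigenvalues $\pm\theta$, where $\theta=\lambda\sqrt{\mu(1-\mu)}$. The positive eigenvalues of $L^*+\Delta_0$ are $\theta$, $\Lambda-b$, and $1-m^{-1}$, with total multiplicity $k$. Therefore $\Delta_1=E(a',b')\oplus(-m^{-2}I)$, where
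\[
a'=\tfrac\theta2-\lambda\mu\to\tfrac\beta2>1,\qquad 0\le b'=\pi b+\frac{b-\theta/2}{m}\to0 .
\]
Again \eqref{eq:trap} holds at $t=1$, and $\Lambda-b'>1$.
\end{proof}

\appendix
\section{Derivation of the scalar inequality}\label{app}

Here we prove \eqref{eq:scalar} for $0<r<1/2$. First,
\[
r^2(1+2r-r^2)-(r+r^2+x)(r-x)=x^2+r^2x+r^3(1-r).
\]
Since $C>0$, it suffices to compare the two products
\begin{align*}
\bigl(x^2+r^2x+r^3(1-r)\bigr)C(x)&=(1-r)x^4+r^2(3-r)x^3+(r+r^5)x^2+\chi(x),\\
r^3(1-r+x)^2(r+r^2+x)&=r^3x^3+r^3(2-r+r^2)x^2+\chi(x),
\end{align*}
which share the affine part $\chi(x)=r^3(1-r)(1+r+2r^2)x+r^4(1-r)^2(1+r)$. Their difference is
\[
x^2\bigl[(1-r)x^2+r^2(3-2r)x+r-2r^3+r^4\bigr].
\]
The quadratic in brackets has a positive leading coefficient and a negative discriminant, because
\[
r^4(3-2r)^2\le r^2<r\le4(1-r)(r-2r^3+r^4).
\]
The difference is therefore nonnegative, which proves \eqref{eq:scalar}.

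\end{document}
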